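# Constrained Value Iteration for Population MDPs: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Abe, Melville, Reddy, Pendus and Jensen, which asserts that constrained value iteration converges to the value function of an optimal permissible policy under a "strong stationarity" condition. The theorem cannot be proved at full strength, because it is false as stated. We give a counterexample with two states, two actions and one budget constraint. We then prove the conclusion under a corrected hypothesis, namely that each permissible *policy*, rather than each fixed *action*, preserves the population distribution. The proof takes a few lines and uses no fixed-point theorem. Finally, we show that the corrected hypothesis is necessary if the conclusion is to hold for all rewards and all linear constraints.

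## 1. INTRODUCTION

When reinforcement learning is applied to a population of customers, the actions taken on different individuals compete for the same resources. Abe et al. [1] modeled this by a Markov Decision Process (MDP) whose policies obey linear constraints with respect to a fixed state distribution $\mu$. They proposed a form of value iteration that solves a constrained optimization problem at each step. Their main result, [1, Theorem 3.1], states that the procedure converges to the optimal constrained value function if, roughly, no action changes $\mu$. Their argument introduces an averaged norm, gives a contraction lemma and a completeness lemma, and applies Banach's theorem. We know of no other proof and of no published correction.

A loyalty program illustrates the difficulty with this hypothesis. Suppose half of the customers are members, and the two actions are to keep a customer's status and to reverse it. Either action, applied to everyone, leaves the membership at one half. Yet the policy that keeps members and enrolls non-members raises it to one. Stationarity under every action therefore does not give stationarity under policies, and a procedure that always weights states by $\mu$ can misjudge the value of enrollment.

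We turn this observation into a counterexample (Theorem 4.1), so **we do not prove the original statement**. We prove instead that its conclusion holds when every permissible policy preserves $\mu$ (Theorem 3.1). The argument rests on one identity, which shows that every iteration solves the same optimization problem. A converse (Theorem 4.2) shows that the counterexample is not an isolated case.

Several earlier works are close to ours. Our main counterexample adapts Example 1 of Bhandari and Russo [3], a two-state MDP in which policy gradient is trapped although the policy class contains an optimal policy. We arrange the actions to be permutations, so that strong stationarity holds, and define the class by a budget. Lu, Schuurmans and Boutilier [5] showed that restricting the policy class can defeat Bellman backups. Young and Sutton [8] studied oscillation and suboptimal limits under function approximation. Our positive result is an instance of *myopic optimality*, the reduction of a dynamic problem to a static one. For this idea see Sobel [7] and Köchel [4], and for action-independent transitions see Banihashem et al. [2]. Treating stationarity as a linear constraint goes back to Manne [6].

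Section 2 fixes notation. Section 3 describes the procedure and proves the corrected theorem. Section 4 gives the counterexamples and the converse, and Section 5 mentions what remains open.

## 2. PRELIMINARIES: POLICIES AND VALUE FUNCTIONS

We consider an MDP with finite state space $S$, finite action space $A$, expected reward $R(s,a)$, discount factor $0<\gamma<1$ and initial distribution $\mu$. We write $P_a$ for the transition matrix of action $a$. Distributions are row vectors, and functions on $S$ are column vectors.

A policy $\pi$ chooses action $a$ in state $s$ with probability $\pi(s,a)$. For any function $V$ on $S\times A$, let

$$V[\pi](s)=\sum_a\pi(s,a)V(s,a),\qquad r_\pi=R[\pi],\qquad P_\pi(s,s')=\sum_a\pi(s,a)P_a(s,s').$$

The state value, the state-action value and the population value of $\pi$ are

$$v_\pi=\sum_{k\ge0}\gamma^kP_\pi^k r_\pi,\qquad V_\pi(\cdot,a)=R(\cdot,a)+\gamma P_av_\pi,\qquad J(\pi)=\mu v_\pi .$$

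The one-step backup for $\pi$ is

$$(T_\pi V)(\cdot,a)=R(\cdot,a)+\gamma P_aV[\pi].$$

Unrolling this definition shows that $T_\pi^{\,t-1}R$ is the sum of the first $t$ terms of the discounted series for $V_\pi$. Hence

$$\|T_\pi^{\,t-1}R-V_\pi\|_\infty\le\frac{\gamma^t}{1-\gamma}\|R\|_\infty. \tag{1}$$

A policy is *optimal within* a class $\Pi$ if it maximizes $J$ over $\Pi$. If $\mu$ has full support and some member of $\Pi$ is best at every state simultaneously, then all maximizers of $J$ share its value function.

## 3. CONSTRAINED VALUE ITERATION

### 3.1 The Procedure

A *linearly constrained class* $\Pi=\Pi_\mu$ is a nonempty set of policies defined by inequalities

$$\sum_{s,a}\mu(s)\pi(s,a)C_{i,s,a}\le B_i,\qquad i=1,\dots,n. \tag{2}$$

Its members are called *permissible*. Constrained value iteration sets

$$V_1=R,\qquad V_{t+1}=T_{\pi_{t+1}}V_t,$$

where $\pi_{t+1}$ maximizes $E[R(s,a)+\gamma V_t[\pi](s')]$ over $\pi\in\Pi$, with $s\sim\mu$ and $s'\sim P_a(s,\cdot)$.

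The notation of [1] leaves open whether $a$ is fixed or drawn from $\pi$. We therefore treat two selection rules, with objectives

$$G_1(\pi)=\mu V_t[\pi],\qquad\qquad G_2(\pi)=\mu r_\pi+\gamma\mu P_\pi V_t[\pi].$$

Drawing $a$ from $\pi$ gives $G_2$. Fixing $a$ gives the same maximizers as $G_1$ whenever $\mu P_a=\mu$. The rule $G_1$ is also the one used in the proof of Claim 1 and in Figure 1 of [1].

We assume that ties are broken *consistently*, meaning that the choice depends only on the set of maximizers. This is automatic when the maximizer is unique, as the notation of [1] presumes.

Setting $w_1=0$ and $w_{t+1}=V_t[\pi_{t+1}]$, we can write every iterate as

$$V_t(\cdot,a)=R(\cdot,a)+\gamma P_aw_t. \tag{3}$$

### 3.2 Two Stationarity Conditions

**Definition 1** ([1]). *Strong stationarity holds if, for all $a,a'\in A$,*

1. $\Pi_{\mu P_a}=\Pi_\mu$, *and*
2. $\mu P_aV_\pi(\cdot,a')=\mu V_\pi(\cdot,a')$ *for every* $\pi\in\Pi_\mu$.

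The assertion of [1, Theorem 3.1] is that, under this condition, $V_t$ converges to the value function of the optimal policy within $\Pi$. Both parts of Definition 1 hold, for all rewards and all constraints, as soon as

$$\mu P_a=\mu\qquad\text{for every }a\in A. \tag{4}$$

Indeed, (4) is exactly part 2 required of all functions $V$, which is how that part is used in [1]. All of our counterexamples satisfy (4). The hypothesis we use in its place is the following.

**Definition 2.** *A policy class $\Pi$ preserves $\mu$ if $\mu P_\pi=\mu$ for every $\pi\in\Pi$.*

This expresses the informal premise of [1] that the decision maker does not alter the population mixture. It allows transitions to depend on actions. In the loyalty program, for example, it says that enrollments balance cancellations. The equations $\mu P_\pi=\mu$ are linear in $\pi$, so they can themselves be included among the constraints (2).

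### 3.3 Convergence

**THEOREM 3.1.** *Suppose that the linearly constrained class $\Pi$ preserves $\mu$. Under either rule, constrained value iteration selects the same policy $\pi^*$ at every step. This policy is optimal within $\Pi$, and*

$$\|V_t-V_{\pi^*}\|_\infty\le\frac{\gamma^t}{1-\gamma}\|R\|_\infty .$$

**PROOF.** Let $\pi\in\Pi$. By (3), $V_t[\pi]=r_\pi+\gamma P_\pi w_t$. Since $\mu P_\pi=\mu$, we obtain

$$G_1(\pi)=\mu r_\pi+\gamma\mu w_t,\qquad G_2(\pi)=(1+\gamma)\mu r_\pi+\gamma^2\mu w_t,\qquad J(\pi)=\frac{\mu r_\pi}{1-\gamma}.$$

The number $\mu w_t$ does not depend on the candidate $\pi$. So, for every $t$, all three functions have the same maximizers over $\Pi$, namely those of $\mu r_\pi$. The procedure therefore selects one optimal policy $\pi^*$ throughout. Thus $V_t=T_{\pi^*}^{\,t-1}R$, and (1) gives the bound. □

Linearity of the constraints and finiteness of $S$ serve only to ensure that the maximum exists and that $R$ is bounded. If ties are broken arbitrarily, the same proof shows that every selected policy is optimal. In that case the population estimates still converge, because $\mu w_{t+1}=(1-\gamma)\max_\Pi J+\gamma\mu w_t$.

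## 4. COUNTEREXAMPLES

### 4.1 Convergence to the Wrong Limit

**THEOREM 4.1.** *There is an MDP with two states, two actions and one budget constraint that satisfies strong stationarity and has the following properties.*

1. *Some permissible policy $\pi^\circ$ is optimal at every state, even among unconstrained policies.*
2. *Under either rule, the maximizer is unique at every step and $V_t=R$ for all $t$.*
3. *$R(s,a)<V_{\pi^\circ}(s,a)$ for all $s$ and $a$.*

*In particular, [1, Theorem 3.1] is false.*

**PROOF.** Let $S=\{0,1\}$, $\mu=(\frac12,\frac12)$ and $\gamma=\frac45$. The action *stay* keeps the state, and the action *switch* changes it. Both preserve $\mu$, so (4) holds. The rewards are

| $R$ | stay | switch |
|---|---|---|
| state 0 | $0$ | $-3$ |
| state 1 | $1$ | $0$ |

The constraint is that *stay* be assigned to at most half of the population. Write a policy as $(x,y)$, where $x=\pi(0,\text{switch})$ and $y=\pi(1,\text{stay})$. The constraint is $\frac12(1-x)+\frac12y\le\frac12$, that is, $y\le x$.

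We have $r_\pi=(-3x,\;y)^\top$, and $\mu P_\pi$ gives mass $(x+y)/2$ to state 1. If $V_t=R$, then every permissible policy satisfies

$$G_1(\pi)=\frac{y-3x}{2}\le-x,\qquad G_2(\pi)\le-x+\gamma\,\frac{x+y}{2}\,y\le-(1-\gamma)x.$$

Both objectives vanish at $(0,0)$, and every other permissible policy has $x>0$. So $(0,0)$ is the unique maximizer. Its reward vector is zero, and hence $V_{t+1}=R$. Part 2 follows by induction.

The permissible policy $\pi^\circ=(1,1)$ has $v_{\pi^\circ}(1)=1/(1-\gamma)=5$ and $v_{\pi^\circ}(0)=-3+5\gamma=1$. Its state-action values are

| $V_{\pi^\circ}$ | stay | switch |
|---|---|---|
| state 0 | $4/5$ | $1$ |
| state 1 | $5$ | $4/5$ |

Comparing the two tables gives part 3. The row maxima of the second table equal $v_{\pi^\circ}$, so $r_\pi+\gamma P_\pi v_{\pi^\circ}\le v_{\pi^\circ}$ for every policy $\pi$. Iterating this inequality gives $v_\pi\le v_{\pi^\circ}$, which is part 1. □

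The argument in [1] already fails at its Claim 1. Writing $\pi_V$ for the policy selected from $V$, that claim asserts

$$E_{s\sim\mu}\big|V[\pi_V](s)-U[\pi_U](s)\big|\le E_{s\sim\mu}\max_a|V(s,a)-U(s,a)|.$$

Its proof bounds only the absolute value of the expectation, rather than the expectation of the absolute value. To see the difference, use the MDP above with the rule $G_1$. Let $U$ and $V$ vanish on *switch*, and take $V(\cdot,\text{stay})=(2,1)^\top$ and $U(\cdot,\text{stay})=(1,2)^\top$. Then $V[\pi_V]=(2,0)^\top$ and $U[\pi_U]=(0,2)^\top$, so the claim reads $2\le1$.

### 4.2 Failure to Converge

Under $G_1$ the iterates need not have a limit at all. Keep the same transitions, $\mu$ and $\gamma$. Now let *stay* earn nothing, let *switch* earn 2 in state 0 and 1 in state 1, and allow *switch* on at most half of the population.

Put $\delta_t=w_t(1)-w_t(0)$. By (3), the gain from switching rather than staying is $2+\gamma\delta_t$ in state 0 and $1-\gamma\delta_t$ in state 1. When both gains are positive, $G_1$ spends the whole budget on the state with the larger gain.

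- If $\delta_t\in\{0,1\}$, it switches only in state 0. Both states then lead to state 1, so $\delta_{t+1}=-2$.
- If $\delta_t=-2$, it switches only in state 1. Both states then lead to state 0, so $\delta_{t+1}=1$.

No ties occur, and $\delta_t$ runs through $0,-2,1,-2,1,\dots$. Since $V_t(1,\text{stay})-V_t(0,\text{stay})=\gamma\delta_t$, the sequence $V_t$ does not converge.

### 4.3 Necessity of the Corrected Hypothesis

We now determine which transition structures satisfying (4) guarantee the conclusion of [1].

**THEOREM 4.2.** *Fix $\gamma$, the matrices $P_a$, a distribution $\mu$ of full support satisfying (4), and either selection rule. The following are equivalent.*

1. *For every reward function and every linearly constrained class, constrained value iteration converges to the value function of a policy optimal within the class.*
2. *$\mu P_\pi=\mu$ for every policy $\pi$.*
3. *$P_a$ does not depend on $a$.*

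**PROOF.** Statement 3 implies statement 2 by (4). For the reverse implication, compare two deterministic policies that differ only at $s$, where they choose $a$ and $b$. This gives $\mu(s)(P_a(s,\cdot)-P_b(s,\cdot))=0$. Statement 2 implies statement 1 by Theorem 3.1.

It remains to refute statement 1 when some policy $\sigma$ has $\mu P_\sigma\ne\mu$. In this case $|A|\ge2$. The uniform policy preserves $\mu$ by (4), so after averaging $\sigma$ with it we may assume that $0<\sigma(s,a)<1$ for all $s,a$. Write $P=P_\sigma$.

**Claim.** *There is a function $v$ on $S$ with $0<\mu v<\min(\gamma\mu Pv,\ \gamma^2\mu P^2v)$.*

*Proof of the Claim.* Let $e=\mu P-\mu$ and $f(s)=\operatorname{sign}e(s)$. The vector $e$ is nonzero and sums to zero, so the sets $S_+=\{e>0\}$ and $S_-=\{e<0\}$ are both nonempty. We have

$$\mu Pf-\mu f=\sum_s|e(s)|>0,$$

$$\mu P^2f-\mu f=ef+ePf=\sum_s|e(s)|\,\big(1+f(s)(Pf)(s)\big)\ge0.$$

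Suppose that the last sum is zero. Then $P$ sends $S_+$ into $S_-$ and $S_-$ into $S_+$ with probability one. Every $P_a$ does the same, because $\sigma$ gives positive probability to every action. Using (4), we get

$$(\mu P)(S_-)\ge\mu(S_+)=(\mu P_a)(S_+)\ge\mu(S_-),$$

which contradicts $e<0$ on $S_-$. Both differences are therefore positive, and $v=f-\mu f+\epsilon$ works for all sufficiently small $\epsilon>0$. This proves the Claim.

Set $r=v-\gamma Pv$. By the Claim,

$$\mu r<0,\qquad \mu r+\gamma\mu Pr=\mu v-\gamma^2\mu P^2v<0. \tag{5}$$

Fix an action $b$. Define $R(s,b)=0$, and $R(s,a)=r(s)/(1-\sigma(s,b))$ for $a\ne b$. For $0\le\lambda\le1$, let $\pi^\lambda$ be the policy that follows $\sigma$ with probability $\lambda$ and otherwise plays $b$. The segment $\Pi=\{\pi^\lambda\}$ is defined by finitely many linear inequalities, and these can be put in the form (2) because $\mu$ has full support.

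We have $r_{\pi^\lambda}=\lambda r$ and $\mu P_{\pi^\lambda}=(1-\lambda)\mu+\lambda\mu P$. So if $V_t=R$, then

$$G_1(\pi^\lambda)=\lambda\,\mu r,\qquad G_2(\pi^\lambda)=\lambda\big[(1-\lambda)(1+\gamma)\mu r+\lambda(\mu r+\gamma\mu Pr)\big].$$

By (5), both objectives are uniquely maximized at $\lambda=0$, where the reward vector vanishes. Hence $V_t=R$ for all $t$.

On the other hand, $\sigma\in\Pi$ and $v_\sigma=(I-\gamma P)^{-1}r=v$. Every optimal $\pi^*$ therefore has $J(\pi^*)\ge\mu v>0$. By (4), $\mu V_{\pi^*}(\cdot,b)=\gamma J(\pi^*)>0$, whereas $R(\cdot,b)=0$. Thus $V_{\pi^*}\ne R$, and statement 1 fails. □

## 5. CONCLUDING REMARKS

Strong stationarity does not guarantee that constrained value iteration finds an optimal policy. Stationarity under all permissible policies does, because it reduces the problem to the single linear program $\max_{\pi\in\Pi}\mu r_\pi$.

Theorem 4.2 concerns all classes at once. For a particular class, Definition 2 need not be necessary, as ordinary unconstrained value iteration shows. It would be useful to characterize the individual classes on which the procedure succeeds. The convergence result for constrained Q-learning, [1, Theorem 3.3], also relies on Claim 1 of that paper and needs to be re-examined. Our results do not bear on the experimental findings of [1].
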